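# THE PRICE OF AN UNKNOWN LOGGER: HIGH-ACCURACY LIMITS OF EVALUATION UNDER REPLACEMENT REALIZABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A target policy can be evaluated from $\tilde O(CH^6d/\varepsilon^2)$ logged trajectories when its occupancy ratios are at most $C$ and every logger-to-target replacement policy has action values linear in $d$ known features (Anonymous, 2026). We ask how far this count can fall. Let $\kappa=\min\{d,|\mathcal A|\}$, where $|\mathcal A|\ge2$ is the number of actions. We prove that the minimax count for error $\varepsilon$ and failure probability $\delta\le1/4$ is
$$\Theta\big(C\kappa H^2\log(1/\delta)/\varepsilon^2\big),$$
with absolute constants, provided $C\ge6$, $H\ge12\log(2\kappa)$, $dH\ge\kappa^3\log(2\kappa)\log(1/\delta)$, and $\varepsilon$ is below $d^{-3}$ by a logarithmic factor. In this regime the factor $\kappa$ disappears if the logger is known, and also if all policies are realizable. The lower bound hides one non-equivalent action among many that are as good as the target's. The upper bound uses bounded nonnegative weights and needs no norm assumptions. We do not claim an efficient implementation.

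## 1 INTRODUCTION

Off-policy evaluation estimates a target policy's return from trajectories of another policy, the logger. In tabular and Bellman-complete linear models, the leading error term depends on coverage but has no dimension factor (Yin & Wang, 2020; Duan et al., 2020). Less is known when only policy values are linear. Tkachuk et al. (2026) give a polynomial guarantee with a known logger, assuming that all policies are realizable and covered. Anonymous (2026) needs only target coverage and realizability of *replacement policies*, does not use the logger's probabilities, and obtains $\tilde O(CH^6d/\varepsilon^2)$. That paper gives two separate lower bounds: $\Omega(CH^2/\varepsilon^2)$, and $\Omega(Cd/\log d)$ at constant accuracy. It leaves the horizon exponent and the joint rate open.

One might expect the first lower bound to be the answer at high accuracy. It is not, because the replacement class is defined through a logger that the learner does not know. Suppose the target's action has $k$ logged alternatives, all but one of which are exactly as good as it. Coverage forces the logger to try the target's action at the states where it also plays the exceptional action. It need not force this elsewhere. If the learner cannot tell these states apart, the target's action can appear in only a $1/k$ fraction of the relevant data while $C$ stays constant. We show that the other data cannot always make up the shortfall.

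The same picture suggests an estimator. A trajectory may keep its weight whenever its logged action is equivalent to the target's, and equivalence is described by an unknown subspace. Coverage lets us remove a dimension from any incorrect guess of this subspace, at the cost of raising weights by $O(C)$. No state pays this cost more than $\kappa$ times, and the costs do not accumulate over stages.

We prove three results.

**1) A joint lower bound.** For $C\ge6$, $H\gtrsim\log(2\kappa)$ and $\varepsilon\lesssim H/(\kappa\log(2\kappa))$, the rate $CH^2/\varepsilon^2$ must be multiplied by at least $\min\{d,|\mathcal A|,(dH)^{1/3}\}$, up to logarithms in the last entry (Theorem 3.1).

**2) Quadratic horizon dependence.** Replacement realizability and target coverage allow evaluation from $O(C\kappa H^2\log(1/\delta)/\varepsilon^2)+\tilde O(C\kappa d^3H^2/\varepsilon)$ trajectories (Theorem 3.2).

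**3) The price of an unknown logger.** The bounds match up to constants in the regime stated in the abstract. There, knowing the logger or realizing all policies reduces the minimax count by a factor $\Theta(\kappa)$ (Corollary 3.3).

## 2 FROM REPLACEMENT POLICIES TO ACTIVE STATES

**Model and observations.** We use the model of Anonymous (2026). The MDP has finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set $\mathcal A$, a known initial state and rewards in $[0,1]$. The data are $N$ independent complete trajectories of a Markov logger $b$. The target $e$ and the features $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$ are known everywhere.

We write $q_h^\pi$, $v_h^\pi$, $J(\pi)$ and $\nu_h^\pi$ for action values, state values, return and state–action occupancy. For a function $f$ on a layer, put $f(s,e)=\sum_ae_h(a\mid s)f(s,a)$.

A replacement policy draws $a\sim b_h(\cdot\mid s)$ and, with probability $\lambda_h(s,a)$, discards it for an independent target draw. Letting $\lambda$ range over all arrays in $[0,1]$ gives the class $\mathcal R(b,e)$, which contains $e$.

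**Assumption 1** (Replacement realizability). For each $\rho\in\mathcal R(b,e)$ and each $h$, there is a vector $\theta$ with $q_h^\rho=\phi_h^\top\theta$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2** (Target coverage). For a known $C\ge1$, we have $\nu_h^e\le C\nu_h^b$ at every stage.

### 2.1 Two kinds of learner

An *uninformed* learner knows only that these assumptions hold. An *informed* learner also receives a policy $\bar b$ whose support contains that of $b$ at every state, and for which Assumption 1 holds with $\mathcal R(\bar b,e)$. A known logger is the case $\bar b=b$. Under all-policy realizability, the uniform policy serves as $\bar b$ even when $b$ is unknown.

Let $N_{\rm un}$ and $N_{\rm in}$ be the smallest counts at which the respective learners can guarantee $|\widehat J-J(e)|\le\varepsilon$ with probability at least $1-\delta$. The guarantee must hold on all instances with the given $H,d,|\mathcal A|,C$, whatever the number of states. When analyzing the uninformed learner we set $\bar b=b$.

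### 2.2 Which probabilities the features determine

Let $\mathcal Q_h$ be the span of $\{q_h^\rho:\rho\in\mathcal R(\bar b,e)\}$, and define
$$x_h(s,a)=\phi_h(s,e)-\phi_h(s,a),\qquad V_h^*=\{\theta:\phi_h^\top\theta\in\mathcal Q_h\}^\perp .$$
Thus $x_h(s,a)\in V_h^*$ exactly when $f(s,a)=f(s,e)$ for every $f\in\mathcal Q_h$. Call $s$ *active* if $x_h(s,a)\notin V_h^*$ for some $a$ with $\bar b_h(a\mid s)>0$.

**Lemma 2.1** (Active states have linear hitting probabilities). *If $h<t$ and $s'\in\mathcal S_t$ is active, then $(s,a)\mapsto\mathbb P_e(S_t=s'\mid S_h=s,A_h=a)$ belongs to $\mathcal Q_h$.*

This adapts the observation behind the state skipping of Weisz et al. (2023). Its proof is in Section B.1. Our estimator uses the lemma to track the target's mass on active states. Our lower bound exploits the absence of any such constraint on inactive states.

## 3 LOWER BOUND, ESTIMATOR AND GUARANTEE

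Throughout, $\kappa=\min\{d,|\mathcal A|\}$, $L=\log(2\kappa)$ and $\ell=\log(1/\delta)$.

Table 1: **Trajectory counts under target coverage.** The last column holds in the regime of Corollary 3.3.

| Policies realized | Logger | Anonymous (2026), up to logs | Minimax order |
|---|---|---|---|
| All | Unknown | $CH^6d/\varepsilon^2$ | $CH^2\ell/\varepsilon^2$ |
| Replacements | Known | $CH^6d/\varepsilon^2$ | $CH^2\ell/\varepsilon^2$ |
| Replacements | Unknown | $CH^6d/\varepsilon^2$ | $C\kappa H^2\ell/\varepsilon^2$ |

**Theorem 3.1** (Joint lower bound). *There is an absolute $c>0$ with the following property. Suppose $|\mathcal A|\ge2$, $C\ge6$, $0<\delta\le1/4$, $H\ge12L$ and $0<\varepsilon\le H/(144\kappa L)$. Then*
$$N_{\rm un}\ge c\,\kappa_\star\frac{CH^2\ell}{\varepsilon^2},\qquad \kappa_\star=\min\Big\{\kappa,\Big(\frac{dH}{L\ell}\Big)^{1/3}\Big\}.\tag{1}$$
*The bound applies to randomized estimators. The hard instances have a deterministic target and feature norms at most one. In them, every policy supported on $\operatorname{supp}b\cup\operatorname{supp}e$ is realizable with parameter norm at most $H\sqrt d$.*

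We next define the estimator. It attaches a known subspace $X_h(s,a)$ to each pair.

- The uninformed learner takes $X_h(s,a)=\operatorname{span}\{x_h(s,a)\}$ and $\bar\kappa=\kappa$.
- The informed learner takes $X_h(s,a)=\operatorname{span}\{x_h(s,a'):\bar b_h(a'\mid s)>0\}$ and $\bar\kappa=1$.

For a subspace $V\subseteq\mathbb R^d$, let $c_V(s)$ be the smaller of $\operatorname{codim}V$ and the number of distinct subspaces $X_h(s,a)$, $a\in\mathcal A$, not contained in $V$. Then $c_V(s)\le\bar\kappa$. Set
$$K=4C\bar\kappa,\qquad\Lambda=5d^2\log\frac{9KNHd}{\delta},\qquad\tau=\frac{6K\Lambda}N,\qquad\gamma=\frac1{NHd}.$$

Let $\mathcal P_h$ be the space of functions on $\mathcal S_h\times\mathcal A$ that are polynomials of degree at most two in $\phi_h$. Its dimension is at most $3d^2$. Define
$$\operatorname{tol}(f)=\tau\|f_+\|_\infty+\gamma\|f\|_\infty .$$
For quantities indexed by trajectories, write $\langle w,F\rangle=N^{-1}\sum_iw^iF^i$.

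Given weights $w_{h-1}\in[0,K]^N$, a *plan* at stage $h$ consists of a subspace $V$, retained weights $\xi\ge0$ and fresh weights $u\ge0$ satisfying three conditions.

- **(P1)** $\xi^i\le w_{h-1}^i$, and $\xi^i=0$ unless $X_h(S_h^i,A_h^i)\subseteq V$.
- **(P2)** $u^i\le4C\,c_V(S_h^i)$ and $\xi^i+u^i\le K$.
- **(P3)** For every $f\in\mathcal P_h$,
$$\langle w_{h-1}-\xi,f(S_h,e)\rangle-\langle u,f(S_h,A_h)\rangle\le\operatorname{codim}(V)\operatorname{tol}(f).$$

The choice $V=\mathbb R^d$, $\xi=w_{h-1}$, $u=0$ is always a plan.

> **Algorithm 1: Weighting with a smallest subspace**
>
> 1. Set $w_0^i=1$ for all $i$.
> 2. For $h=1,\dots,H$, choose a plan minimizing $\dim V$ and set $w_h=\xi+u$. Break ties by a fixed rule that uses only states and actions through stage $h$.
> 3. Return $\widehat J=\operatorname{clip}_{[0,H]}\sum_h\langle w_h,R_h\rangle$.

There are finitely many state–action datasets, so this rule is measurable.

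**Theorem 3.2** (Quadratic horizon dependence). *Under Assumptions 1 and 2, for either learner, any $N\ge1$ and any $0<\delta<1$, with probability at least $1-\delta$,*
$$|\widehat J-J(e)|\le14H\sqrt{\frac{C\bar\kappa\log(4/\delta)}N}+\frac{28C\bar\kappa dH^2\Lambda}N.\tag{2}$$
*Consequently, for $\varepsilon\le H$, $\delta\le1/4$ and $\iota=\log(CH^2d/(\varepsilon\delta))$, a sufficient count is*
$$O\Big(\frac{C\bar\kappa H^2\ell}{\varepsilon^2}+\frac{C\bar\kappa d^3H^2\iota}{\varepsilon}\Big).\tag{3}$$

**Corollary 3.3** (Matching rates). *Suppose $|\mathcal A|\ge2$, $C\ge6$, $0<\delta\le1/4$, $0<\varepsilon\le1$ and*
$$H\ge12L,\qquad dH\ge\kappa^3L\ell,\qquad12\,\varepsilon d^3\iota\le1.$$
*Then, with absolute constants,*
$$N_{\rm un}=\Theta\big(C\kappa H^2\ell/\varepsilon^2\big),\qquad N_{\rm in}=\Theta\big(CH^2\ell/\varepsilon^2\big).$$

The condition on $dH$ holds for long horizons, $H\ge\kappa^2L\ell$. It also holds for large feature spaces, $d\ge|\mathcal A|^3L\ell$. Thus, at high accuracy, $H^6$ can be lowered to $H^2$ and no further. Once it is, the exponent of $d$ cannot be lowered uniformly over action sets.

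## 4 WHY THE FACTOR $\kappa$ APPEARS

This section explains the two arguments. Appendices A and B contain the proofs.

### 4.1 One exceptional action among many

A hard instance contains $m\asymp dH/k$ small bandits, and each trajectory visits at most one. In each bandit, the target's arm and $k-1$ other arms share a mean $1/2+\Delta$. One hidden arm has mean $1/2-(k-1)\Delta$. The average of the $k$ non-target arms therefore carries no signal. The target's arm receives only a $\Theta(1/k)$ share of the data.

To keep coverage constant, we use a corridor with two indistinguishable types of state. Under the logger, the type remains uniform given everything visible. Under the target, it drifts toward a type that avoids the poorly covered states and goes to well-covered states of equal value instead. Only inactive states are affected, so realizability survives.

Finally, we randomize $\Delta$ using two priors whose means differ but whose next $O(\log k)$ moments agree. When $m\gtrsim k^2\log k$, the non-target arms are of little use in distinguishing the priors.

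### 4.2 Removing one dimension at a time

Call stage $h$ *sound* if the chosen subspace lies in $V_h^*$. At a sound stage, retaining weight introduces no bias.

Suppose earlier stages are sound but the current subspace $V$ is not contained in $V_h^*$. The incorrectly retained trajectories are at active states. There, Lemma 2.1 keeps the weighted data within a constant multiple of the target occupancy, up to a small additive error. Coverage then lets us replace their weights by fresh weights of size $4C$. This gives a plan for $V\cap V_h^*$, contradicting minimality.

Two details yield $H^2$. Matching quadratic functions makes the variances telescope. The asymmetric tolerance permits a small loss of mass but almost no gain, so earlier imbalances do not inflate the tolerance needed later.

## 5 RELATED WORK AND DISCUSSION

**Policy-value realizability.** The closest work is Anonymous (2026), which introduced the replacement class and posed the rate question. Its use of trajectories continues that of Tkachuk et al. (2026), who build on Weisz et al. (2023). Zheng (2026) gives an efficient method for policy optimization when all policies are realizable and covered. Our retained weights are a forward counterpart of the skipped or uncorrected returns in these papers.

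**Balancing weights.** Sequential moment matching appears in Kallus (2020), Viviano & Bradic (2021) and Li & Jiang (2026). The last paper bounds error through the norms of its learned weights, which can grow exponentially with the horizon. We use the same telescoping error decomposition. The new ingredients are the retention rule and the minimal-subspace argument that bounds the weights. The proof also uses exp-concavity of square loss (Cesa-Bianchi & Lugosi, 2006) and the classical ghost-sample argument.

**Lower bounds.** Hiding types among many state copies follows Foster et al. (2022) and Jia et al. (2024). The latter also exploit a logger that behaves differently at indistinguishable states. Xi & Xie (2026) use hidden states to prove a horizon penalty for offline policy learning from independent transitions. Ma et al. (2022) study the cost of an unknown logger in bandits. Moment-matching priors are standard in functional estimation (Cai & Low, 2011), and our bandits resemble estimation of a null mean under sparse contamination (Kotekal & Gao, 2024).

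**Scope and further questions.** The bounds do not match when $dH$ is much smaller than $\kappa^3L\ell$, and we do not claim that the second term of (3) is sharp. Unlike the estimator of Anonymous (2026), Algorithm 1 uses $C$, searches over subspaces and takes suprema over whole layers. Whether an efficient method attains its rate is left open.

## REFERENCES

Anonymous. Safe to switch: Target-covered off-policy evaluation via policy replacement. arXiv:2612.28655, 2026.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

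Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

N. Kallus. Comment: Entropy learning for dynamic treatment regimes. arXiv:2004.02778, 2020.

S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. Preprint, 2024.

X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

C. Ma, B. Zhu, J. Jiao, and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 2022.

V. Tkachuk, C. Szepesvári, and X. Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. *COLT*, 2026.

D. Viviano and J. Bradic. Dynamic covariate balancing: Estimating treatment effects over time with potential local projections. arXiv:2103.01280, 2021.

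G. Weisz, A. György, and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.

Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

## A THE HARD FAMILY AND THE LOWER BOUND

### A.1 Construction

Fix integers $k\ge2$, $n_0\ge1$, $T\ge2$ and a number $\eta>0$ such that
$$k+1\le|\mathcal A|,\quad 2+n_0(k+1)\le d,\quad 4T\le H,\quad(2/3)^T\le1/k,\quad k\eta\le1/2.\tag{4}$$
Put $m=n_0T$, $Z=3k+2$ and $\alpha=6/C$. Each bandit $g\in[m]$ has parameters $z_g\in[-1,1]$ and $j_g\in[k]$. Its arms have winning probabilities
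$$p_{g,a}=\tfrac12+\eta z_g\big(1-k\mathbf 1\{a=j_g\}\big),\qquad a=0,\dots,k.$$
The actions are $0,\dots,k$, and any further actions duplicate action $0$. The target always plays $0$. So does the logger, except where specified below.

**Root.** Action $0$ enters the corridor, with type *good* or *bad* equally likely. Actions $1,\dots,k$ enter a losing sink. The logger plays $0$ with probability $\alpha$ and $1$ otherwise.

**Mixing stages $2,\dots,T+1$.** Action $0$ preserves the good type and changes bad to good with probability $1/3$. Actions $1,\dots,k$ redraw the type uniformly. At a good state, the logger plays $0$ with probability $1/3$ and $1$ otherwise. At a bad state it plays $0$.

**Exit stages $T+2,\dots,2T+1$.** Actions have no effect here. At the $i$th exit stage, the process leaves the corridor with probability $1/(T-i+1)$ and otherwise keeps its type. On leaving, it chooses uniformly among $n_0$ bandits in the next layer. Each bandit is thus reached with probability $1/m$ from the corridor entrance.

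**Bandits.** Bandit $g$ has states $x^\bullet,x^\circ,y_1,\dots,y_k$. With $j=j_g$, the entrance probabilities, multiplied by $Z$, are as follows.

| Type | $x^\bullet$ | $x^\circ$ | $y_j$ | each $y_a$, $a\ne j$ |
|---|---|---|---|---|
| good | $2$ | $0$ | $2$ | $2+k/(k-1)$ |
| bad | $2$ | $2k$ | $2$ | $2-k/(k-1)$ |

Both rows are nonnegative and sum to $Z$. At either $x$ state, action $a$ pulls arm $a$. At $y_a$, every action pulls arm $a$. The logger is uniform on $\{0,j\}$ at $x^\bullet$ and uniform on $\{0,\dots,k\}\setminus\{j\}$ at $x^\circ$.

**Rewards.** Pulling arm $a$ leads to a winning sink with probability $p_{g,a}$, and otherwise to the losing sink. The winning sink pays one at each of the last $T$ stages. All other rewards vanish. Every trajectory reaches a sink by stage $2T+3\le H-T+1$.

**Features.** The corridor and root action $0$ use the first coordinate vector, and the winning sink uses the second. The losing sink and root actions $1,\dots,k$ have zero features. Each of the $n_0(k+1)$ arms in a layer has its own further coordinate vector, shared by all pairs that pull it.

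### A.2 Realizability, coverage and value

**Lemma A.1.** *Every policy supported on $\operatorname{supp}b\cup\operatorname{supp}e$ is realizable with parameter norm at most $H\sqrt d$. Assumption 2 holds. With $\bar z=m^{-1}\sum_gz_g$,*
$$J(e)=T\Big(\frac12+\frac{k+2}{3k+2}\,\eta\bar z\Big).\tag{5}$$

*Proof.* A pair pulling arm $a$ has value $Tp_{g,a}$ under every policy. All supported actions at $x^\circ$ have value $Tp_{g,0}$, as do all states $y_a$ with $a\ne j$. The two rows of the table differ only on these states. They therefore have the same expected value under any supported policy.

By backward induction, corridor action values depend on neither type nor action. Pairs sharing a coordinate thus share a value in $[0,H]$, and pairs with zero features have value zero. This proves realizability, and with it Assumption 1.

The occupancy ratio at the root is $1/\alpha$. Starting a mixing stage from a uniform type, the logger gives the pairs (action, next type) the probabilities
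$$(0,\text{good}):\tfrac13,\qquad(0,\text{bad}):\tfrac13,\qquad(1,\text{good}):\tfrac16,\qquad(1,\text{bad}):\tfrac16.\tag{6}$$
The type therefore stays uniform. The ratios are at most $6/\alpha$ at mixing stages and $2/\alpha$ at exit stages.

After mixing, the target has the bad type with probability $\frac12(2/3)^T\le1/(2k)$. In units of $1/(mZ)$, its masses at $(x^\bullet,0)$, $(x^\circ,0)$ and $(y_a,0)$ are at most $2$, $1$ and $4$. The logger's masses are $\alpha$, $\alpha$ and $2\alpha$. The sinks inherit domination from the preceding layer. All ratios are thus at most $6/\alpha=C$.

Within a bandit, the target pulls the exceptional arm only at $y_j$, which has probability $2/Z$. Its winning probability is $\frac12+\eta z_g(1-2k/Z)$, which gives (5). □

### A.3 Hiding the types

The *visible trajectory* omits corridor types and writes $x$ for both $x^\bullet$ and $x^\circ$. By (6), and because exits ignore the type, the corridor type is uniform given the visible history up to arrival at any corridor state. Averaging the rows of the table shows that a logged visit to a bandit produces
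$$(x,0)\text{ with probability }\tfrac2Z,\qquad(x,a)\text{ with probability }\tfrac1Z,\qquad(y_a,0)\text{ with probability }\tfrac2Z\tag{7}$$
for each $a\in[k]$. None of these probabilities depends on $j_g$. The parameters affect the visible law only through the outcomes of arm pulls.

We now make the types unobservable. Split every corridor state and every $x$ state into $n'\ge N$ identical copies, entered uniformly. For each pair of states sharing a visible name, assign the public labels $1,\dots,2n'$ to its copies by an independent uniform permutation. Every choice of permutations gives an instance satisfying Lemma A.1. All these instances have the same public states, features and target.

The probability that some copy is visited twice is at most $HN^2/n'$. Given the underlying trajectories with no repeated copy, the labels observed at each visible name are a uniform sample without replacement. A visible dataset can therefore simulate the real one within total variation $HN^2/n'$, without knowledge of the parameters. We take $n'\ge16HN^2/\delta$.

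### A.4 Two priors

**Lemma A.2.** *For each integer $r\ge1$ there are probability measures $G_0,G_1$ on $[-1,1]$, each with mass at least $1/2$ at zero, whose moment differences $M_l=\int z^l\,d(G_1-G_0)$ satisfy*
$$M_1=1/r,\qquad M_l=0\quad(2\le l\le r),\qquad|M_l|\le1\quad(l>r).$$

*Proof.* Bernstein's polynomial inequality gives $|P'(0)|\le r\sup_{[-1,1]}|P|$ whenever $\deg P\le r$. By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ of total variation at most $r$ satisfies $\int P\,d\sigma=P'(0)$ for all such $P$. Taking $P=1$ shows that its positive and negative parts have equal mass, at most $r/2$. Complete $\sigma_+/r$ and $\sigma_-/r$ to probability measures $G_1$ and $G_0$ by adding mass at zero. Then $G_1-G_0=\sigma/r$. □

Under prior $i\in\{0,1\}$, draw all $z_g\sim G_i$ and all $j_g$ uniformly, independently. Let $P_i$ be the resulting law of $N$ visible trajectories.

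**Lemma A.3.** *If $2^r\ge k^2$, $m\ge k^2r\ell$ and $\alpha N\eta^2\le kr^2\ell/48$, then $1+\chi^2(P_1\|P_0)\le e^{\ell/4}$.*

*Proof.* By (7), a visit pulls arm $0$ with probability $2/Z$ and each other arm with probability $3/Z$. Let $P_*$ use these arm probabilities with a fair outcome $o\in\{-1,1\}$. Under parameters $(z,j)$, the likelihood ratio of one visit is $1+2\eta zo(1-k\mathbf 1\{a=j\})$. The inner product under $P_*$ of two such ratios is $1+zz'\Gamma(j,j')$, where
$$\Gamma(j,j')=\frac{4\eta^2}Z\big(2+3k^2\mathbf 1\{j=j'\}-3k\big).$$
For independent uniform $j,j'$, we have $\mathbb E\Gamma=8\eta^2/Z\le3\eta^2/k$ and $|\Gamma|\le4k\eta^2$.

Consider a bandit with $n$ visits, and let $F_i$ be its mixture density under prior $i$ with respect to $P_*^n$. The atom at zero gives $F_0\ge1/2$. Its chi-squared divergence $\chi_n^2$ therefore satisfies
$$\chi_n^2\le2\mathbb E_*(F_1-F_0)^2=2\sum_{l\ge1}\binom nlM_l^2\,\mathbb E\Gamma^l\le\frac{6n\eta^2}{kr^2}+2\sum_{l>r}\binom nl(4k\eta^2)^l.$$

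The visit counts $n_g$ have the same multinomial law under both priors. Given these counts, the bandits' lists of arms and outcomes are independent. Given those lists, the remaining visible data have a parameter-free law. Hence $1+\chi^2(P_1\|P_0)=\mathbb E\prod_g(1+\chi_{n_g}^2)$.

Multinomial factorial moments satisfy $\mathbb E\prod_g\binom{n_g}{l_g}\le\prod_g(\alpha N/m)^{l_g}/l_g!$. Expanding the product gives
$$\log\big(1+\chi^2(P_1\|P_0)\big)\le\frac{6\alpha N\eta^2}{kr^2}+2m\sum_{l>r}\frac{t^l}{l!},\qquad t=\frac{4k\eta^2\alpha N}m.$$
The first term is at most $\ell/8$. The hypotheses give $mt\le k^2r^2\ell/12$ and $t\le r/12$. Since $l!\ge(l/3)^l$, we have $t^l/l!\le4^{-l}$ for $l\ge r$. The second term is therefore at most
$$\frac{2mt}r\sum_{l\ge r}4^{-l}\le\frac29k^2r4^{-r}\ell\le\frac\ell9 .$$
The sum is below $\ell/4$. □

### A.5 Proof of Theorem 3.1

For bounded $\kappa_\star$ we use Equation (31) of Anonymous (2026). It states that, with $G=\max\{1,H-1\}$, $C\ge1$, $\varepsilon\le G/8$ and $\delta\le1/4$, every estimator needs
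$$N\ge CG^2\ell/(256\varepsilon^2).\tag{8}$$
Its two instances share their logger and a deterministic target. They use two actions and one feature bounded by one, and are all-policy realizable with parameter norm at most $G$. After padding actions and features, (8) proves the theorem when $\kappa_\star<160$.

Otherwise take
$$k=\lfloor\kappa_\star/4\rfloor,\quad n_0=\Big\lfloor\frac{d-2}{k+1}\Big\rfloor,\quad T=\lfloor H/4\rfloor,\quad r=\lceil2\log_2k\rceil,\quad\eta=\frac{12r\varepsilon}T.$$
Then $k\ge40$, $d\ge4k$, $n_0\ge d/(2k)$, $T\ge H/8$ and $r\le\min\{3L,k^2/96\}$. Also $T\ge3L-1\ge3\log k$ and $k\eta\le72\kappa L\varepsilon/H\le1/2$. Thus (4) holds. Since $dH\ge64k^3L\ell$,
$$m\ge\frac{dH}{16k}\ge4k^2L\ell\ge k^2r\ell\ge96r^2\ell.$$

Suppose an estimator meets the accuracy requirement with $\alpha N\eta^2\le kr^2\ell/48$. Test between the priors by thresholding its output at the value of (5) corresponding to the midpoint of the two prior means.

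By Hoeffding's inequality, $\bar z$ is on the correct side of that midpoint by at least $1/(4r)$, except with probability $\exp(-m/(32r^2))\le\delta^3\le\delta/16$. In that case $J(e)$ is on the correct side of the threshold by more than $T\eta/(12r)=\varepsilon$. Including the simulation error from Section A.3, we obtain a test of $P_0$ against $P_1$ with both errors at most $9\delta/8$.

Cauchy–Schwarz and Lemma A.3 now imply
$$(1-9\delta/8)^2\le(9\delta/8)\,\delta^{-1/4}.$$
For $\delta\le1/4$, the left side exceeds $1/2$ and the right side is below $2/5$. This contradiction shows that
$$N>\frac{kr^2\ell}{48\alpha\eta^2}=\frac{CkT^2\ell}{41472\,\varepsilon^2}.$$
Finally, $k\ge\kappa_\star/5$ and $T\ge H/8$ give (1). □

## B BOUNDED WEIGHTS AND THE ERROR BOUND

Put $\zeta=7HdK\Lambda/N$, so that the second term of (2) is $H\zeta$. If $\zeta>1$, clipping proves (2). We therefore assume
$$Hd(\tau+\gamma)\le\zeta\le1.\tag{9}$$

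### B.1 Active states and one-stage balance

*Proof of Lemma 2.1.* Choose $a'$ and $\rho\in\mathcal R(\bar b,e)$ with $\bar b_t(a'\mid s')>0$ and $q_t^\rho(s',a')\ne q_t^\rho(s',e)$. Let $\pi$ replace every action through stage $t$ and follow $\rho$ afterward. Let $\pi'$ differ only by setting $\lambda_t(s',a')=0$. Both are in $\mathcal R(\bar b,e)$, and
$$(q_h^{\pi'}-q_h^\pi)(s,a)=\mathbb P_e(S_t=s'\mid s,a)\;\bar b_t(a'\mid s')\big[q_t^\rho(s',a')-q_t^\rho(s',e)\big].$$
Divide by the nonzero constant on the right. □

For a scalar function $\Phi$, define
$$D_h(\Phi,f)=\langle w_{h-1},\Phi(f(S_h,e))\rangle-\langle w_h,\Phi(f(S_h,A_h))\rangle.$$

**Lemma B.1.** *Suppose stage $h$ is sound, $f\in\mathcal Q_h$ takes values in $[0,1]$, and $\Phi:[0,1]\to[0,1]$ is a polynomial of degree at most two. If $\Phi$ is concave, then $D_h(\Phi,f)\ge-d\gamma$. If $\Phi$ is convex, then $D_h(\Phi,f)\le d(\tau+\gamma)$.*

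*Proof.* If $\xi^i>0$, then $x_h(S_h^i,A_h^i)\in V_h^*$ by (P1) and soundness. Hence $f(S_h^i,A_h^i)=f(S_h^i,e)$, and the retained weights cancel. With $F=\Phi\circ f\in\mathcal P_h$,
$$D_h(\Phi,f)=\langle w_{h-1}-\xi,\Phi(f(S_h,e))\rangle-\langle u,F(S_h,A_h)\rangle.$$
If $\Phi$ is concave, then $\Phi(f(s,e))\ge F(s,e)$. Apply (P3) to $-F$, whose tolerance is at most $\gamma$. If $\Phi$ is convex, Jensen's inequality reverses, and we apply (P3) to $F$. □

### B.2 Concentration along the weighted trajectories

**Lemma B.2.** *For each $h\le t$, let $Y_h\in[0,1]$ be a fixed function of $(R_h,S_{h+1})$, with conditional mean $\bar Y_h$ given $(S_h,A_h)$. Suppose $c_0>0$ and $c_0(\Phi')^2+\Phi''\le0$ on $[0,1]$. For $y>0$, with probability at least $1-e^{-y}$,*
$$\sum_{h\le t}\langle w_h,\Phi(Y_h)-\Phi(\bar Y_h)\rangle\le\frac{Ky}{c_0N}.$$

*Proof.* Condition on all trajectories through $(S_h,A_h)$. The weights $w_h^i\in[0,K]$ are then fixed and the $Y_h^i$ are independent. Each function $\exp(c_0w_h^i\Phi/K)$ is concave on $[0,1]$. By Jensen's inequality,
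$$\exp\Big(\frac{c_0}K\sum_iw_h^i\big[\Phi(Y_h^i)-\Phi(\bar Y_h^i)\big]\Big)$$
has conditional expectation at most one. Multiply over stages and apply Markov's inequality. □

This lemma does not assume soundness. We use soundness only in pathwise deductions from it, and never condition on it.

**Lemma B.3** (Coverage of the weighted data). *Fix $t$ and a function $G:\mathcal S_t\times\mathcal A\to[0,1]$ that vanishes at inactive states. Outside an event of probability $2e^{-\Lambda}$, soundness of all stages before $t$ implies*
$$\langle w_{t-1},G(S_t,e)\rangle\le4C\langle1,G(S_t,A_t)\rangle+4K\Lambda/N.$$

*Proof.* Set $f_t=G$ and $f_h(s,a)=\mathbb E_e[G(S_t,e)\mid S_h=s,A_h=a]$ for $h<t$. By Lemma 2.1, $f_h\in\mathcal Q_h$ for $h<t$. Take $\Phi(y)=2y-y^2$, which satisfies $y\le\Phi(y)\le2y$ and admits $c_0=1/2$.

Apply Lemma B.2 to $Y_h=f_{h+1}(S_{h+1},e)$ for $h<t$. After telescoping, with probability at least $1-e^{-\Lambda}$,
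$$\langle w_{t-1},\Phi(G(S_t,e))\rangle-\Phi(\mathbb E_{\nu_t^e}G)+\sum_{h<t}D_h(\Phi,f_h)\le2K\Lambda/N.$$
If the earlier stages are sound, Lemma B.1 gives
$$\langle w_{t-1},G(S_t,e)\rangle\le2\mathbb E_{\nu_t^e}G+(2K\Lambda+1)/N.$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp\big(\tfrac N2\mathbb E_{\nu_t^b}G-\sum_iG(S_t^i,A_t^i)\big)\le1$. Thus, with probability at least $1-e^{-\Lambda}$,
$$\mathbb E_{\nu_t^b}G\le2\langle1,G(S_t,A_t)\rangle+2\Lambda/N.$$
Combine the last two displays using $\nu_t^e\le C\nu_t^b$ and $4C\le K$. □

### B.3 Every stage is sound

**Lemma B.4.** *With probability at least $1-\delta/2$, all stages are sound.*

*Proof.* The chosen subspaces depend on the data, so we first make Lemma B.3 uniform. Fix a stage $t$ and write $X^i=X_t(S_t^i,A_t^i)$.

**A finite family of subspaces.** For the analysis, draw $N$ independent ghost pairs from $\nu_t^b$. For any subspace $V$, let $V^\flat\subseteq V$ be the sum of those ghost subspaces $X_t(s,a)$ that lie in $V$. Any such sum is generated by at most $d$ of its terms. Hence $V^\flat$ takes at most $(N+1)^d$ values.

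We claim that, except with probability $(2N+1)^{2d}e^{-\Lambda}$,
$$\#\{i:X^i\subseteq V,\ X^i\not\subseteq V^\flat\}\le2\Lambda\quad\text{for every }V.\tag{10}$$
To see this, generate the real and ghost pairs by drawing $2N$ pairs and choosing a uniform half as ghosts. Given the pooled pairs, let $E(V)$ index those whose subspace lies in $V$. By the same generation argument, there are at most $(2N+1)^d$ sets $E(V)$, and so at most $(2N+1)^{2d}$ differences of two such sets. A fixed set with more than $2\Lambda$ elements avoids all ghosts with probability at most $4^{-\Lambda}$. The set $E(V)\setminus E(V^\flat)$ contains no ghost, so (10) follows.

**A finite family of tests.** Define
$$B(V)=\{s:\text{ some }a\text{ has }b_t(a\mid s)>0,\ X_t(s,a)\subseteq V^\flat,\ X_t(s,a)\not\subseteq V_t^*\}.$$
These sets contain only active states. There are at most $(N+1)^d$ of them, and their collection is independent of the real data.

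Take a $\gamma/(3K)$-net of the sup-norm unit ball of $\mathcal P_t$. The volume bound gives one of size at most $M^{3d^2}$, where $M=9KNHd$. Conditional on the ghosts, apply Lemma B.3 to $\mathbf 1_Bf_+/\|f_+\|_\infty$ for each $B=B(V)$ and each net element with $f_+\ne0$. Over all stages, the failure probability of these events and (10) is at most
$$H\big[2(N+1)^dM^{3d^2}+(2N+1)^{2d}\big]e^{-\Lambda}\le3HM^{4d^2}e^{-\Lambda}\le\delta/2.$$

Work outside these failure events, and assume inductively that all stages before $t$ are sound. Passing from the net to the unit ball costs at most $(K+4C+4K\Lambda/N)\gamma/(3K)\le\gamma$. By homogeneity, every $B=B(V)$ and every $f\in\mathcal P_t$ satisfy
$$\langle w_{t-1},(\mathbf 1_Bf_+)(S_t,e)\rangle\le4C\langle1,(\mathbf 1_Bf_+)(S_t,A_t)\rangle+\frac{4K\Lambda}N\|f_+\|_\infty+\gamma\|f\|_\infty.\tag{11}$$

**Improving an unsound plan.** Suppose the chosen plan $(V,\xi,u)$ has $V\not\subseteq V_t^*$. Put $V'=V\cap V_t^*$ and $B=B(V)$. Obtain $\xi'$ from $\xi$ by setting to zero every entry with $S_t^i\in B$ or $X^i\not\subseteq V^\flat$. A surviving entry has $X^i\subseteq V^\flat$ and $S_t^i\notin B$, so $X^i\subseteq V'$. Thus $\xi'$ satisfies (P1) for $V'$.

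By (10), at most $2\Lambda$ entries with $S_t^i\notin B$ have changed, each by at most $K$. Together with (11), this gives
$$\langle\xi-\xi',f(S_t,e)\rangle\le4C\langle1,(\mathbf 1_Bf_+)(S_t,A_t)\rangle+\operatorname{tol}(f)\qquad(f\in\mathcal P_t).$$
The first term on the right is the maximum of $\langle u',f(S_t,A_t)\rangle$ over the box $0\le u'^i\le4C\mathbf 1_B(S_t^i)$. The continuous function
$$(u',f)\mapsto\langle\xi-\xi',f(S_t,e)\rangle-\langle u',f(S_t,A_t)\rangle-\operatorname{tol}(f)$$
is affine in $u'$ and concave in $f$. The minimax theorem on the box and the unit ball therefore supplies a single $u'$ for which it is nonpositive on the whole ball. Homogeneity extends this to all $f\in\mathcal P_t$.

Add this inequality to the original (P3). Since $\operatorname{codim}V'\ge\operatorname{codim}V+1$, the triple $(V',\xi',u+u')$ satisfies (P3).

It remains to check (P2). Outside $B$, no weight increases and $c_{V'}\ge c_V$. At $s\in B$, some $X_t(s,a)$ lies in $V$ but not in $V'$. Both quantities in the definition of $c_V(s)$ then increase, so $c_{V'}(s)\ge c_V(s)+1$. For $S_t^i\in B$ we consequently have
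$$\xi'^i=0,\qquad u^i+u'^i\le4C\,c_{V'}(S_t^i)\le K.$$
We have found a plan of smaller dimension, a contradiction. Stage $t$ is therefore sound, which completes the induction. □

### B.4 Proof of Theorem 3.2 and Corollary 3.3

Take $Y_h=(R_h+v_{h+1}^e(S_{h+1}))/H$, whose conditional mean is $\bar Y_h=q_h^e(S_h,A_h)/H$. Put $\beta=\sqrt{K\log(4/\delta)/N}$. By (9), $\beta\le1/2$.

Apply Lemma B.2 to the two functions $\Phi(y)=\pm y-\beta y^2$, with $c_0=\beta/2$. With probability at least $1-\delta/2$,
$$\Big|\sum_h\langle w_h,Y_h-\bar Y_h\rangle\Big|\le\beta(\Sigma+2),\qquad\Sigma=\sum_h\langle w_h,Y_h^2-\bar Y_h^2\rangle.\tag{12}$$
Intersect this event with that of Lemma B.4.

Lemma B.1 with $\Phi\equiv1$ gives $\langle w_h,1\rangle\le1+Hd\gamma\le2$. Also $Y_h^2\le(v_{h+1}^e(S_{h+1})/H)^2+2/H$. Shifting the stage index and applying Lemma B.1 to the square function, we get
$$\Sigma\le4+\sum_hD_h(y\mapsto y^2,\,q_h^e/H)\le4+\zeta\le5.$$

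The unclipped estimate satisfies the identity
$$\frac1H\Big(\sum_h\langle w_h,R_h\rangle-J(e)\Big)=\sum_h\langle w_h,Y_h-\bar Y_h\rangle-\sum_hD_h(\mathrm{id},q_h^e/H).$$
The first sum on the right has magnitude at most $7\beta$ by (12). The second has magnitude at most $\zeta$ by Lemma B.1. Clipping cannot increase the error, so $|\widehat J-J(e)|\le7H\beta+H\zeta$. This is (2). Requiring each term to be at most $\varepsilon/2$ gives (3).

Under the conditions of Corollary 3.3, the first term of (3) dominates. Moreover $\kappa_\star=\kappa$ and $\varepsilon\le1/(12\kappa)\le H/(144\kappa L)$, so Theorem 3.1 gives the matching bound on $N_{\rm un}$. The instances behind (8) share their logger and are all-policy realizable. Hence (8) gives the matching bound on $N_{\rm in}$, both with a known logger and under all-policy realizability. □
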